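# Fitting Unions of Tree Patterns with Any Tractable Oracle Is as Hard as Non-uniform Learning of Decision Trees without Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether any kind of query makes it feasible to find a short hypothesis consistent with examples of a union of tree patterns. The alphabet is fixed and contains two constants and a binary symbol, and the number of patterns is unbounded. We call an oracle *tractable* if, for targets that omit finitely many trees, it can answer in polynomial time from the list of omitted trees. Membership, subset and counting oracles are examples. We prove that a polynomial time Occam algorithm using any tractable oracle, even one that outputs arbitrary circuits, yields an algorithm with polynomial time and advice that learns decision trees from uniformly random examples alone. The reduction needs no cryptographic assumption. It also applies to DNF formulas and to the minimally consistent subset oracles of Ishizaka, Arimura and Shinohara. Thus no such Occam algorithm exists if decision trees are hard to learn with advice. Moreover, no tractable oracle improves Valiant's $N^{O(w)}$ time bound for learning DNF of width $w$ to $N^{o(w)}$, unless $d$-juntas can be learned from uniform examples with time and advice $n^{o(d)}$.

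## 1 Introduction

Finding a short hypothesis that agrees with given positive and negative examples is a basic task of machine learning. An efficient algorithm for it, called an Occam algorithm, gives an efficient PAC learner [6, 22]. When the task is intractable, it is natural to let the algorithm question a teacher who knows the target.

Ishizaka, Arimura and Shinohara [15] followed this approach for unions of two tree pattern languages. They showed that the consistency problem is NP-complete, and that it becomes solvable in polynomial time if subset or membership queries are answered according to a smallest consistent hypothesis. They later treated unions of $k$ patterns [4]. These algorithms rest on *compactness*: over an alphabet of more than $k$ symbols, a pattern language included in a union of $k$ pattern languages is included in one of them. Over a fixed alphabet, compactness fails as $k$ grows. The paper [15] closes by asking for other natural settings in which queries solve the consistency problem. We ask whether any kind of query can make up for the loss of compactness.

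Unions of tree patterns contain DNF formulas, for which several negative results are known. Those of [1, 11] restrict the form of the output. Without such a restriction, learning DNF from examples is hard under assumptions on random satisfiability [8], local pseudorandom generators [9], or learning with errors [23]. Angluin and Kharitonov [3] showed that membership queries do not help if secure signatures exist. Their target checks signatures, so an oracle that can search the target language can forge them. Gramlich and Schnitger [13] used pseudorandom truth tables to show that small nondeterministic automata are hard to find even when the whole language is known. This argument does not carry over directly, since greedy set covering finds a nearly smallest DNF from a truth table. On the other hand, sufficiently powerful oracles do help: DNF is learnable with subset and superset queries about more general formulas [7].

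In this paper, we treat all tractable oracles at once. First, we observe that they become redundant when the negative examples form the entire complement of the target. We also reduce minimally consistent subset oracles to this case. Next, we show that fitting such complete samples is at least as hard as learning decision trees under the uniform distribution without queries. The reduction is non-uniform, that is, the learner receives advice that does not depend on the target. Decision trees with $s$ leaves can be learned in time $n^{O(\log s)}$ [10], and even the case of functions of $O(\log n)$ variables is conjectured to be hard [5].

The difficulty is that the reduction must write down the entire complement of a target that it does not know. The points at which unknown functions are evaluated must be determined by a short hypothesis, and yet be replaceable by random examples. We let the decision trees generate these points themselves, and expose every intermediate value so that a small DNF can check it.

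Several ingredients come from earlier work. A DNF that accepts incorrect computations is used in [3]. Many hard functions are evaluated on shared inputs in [5], and outputs of weak pseudorandom functions are fed back as inputs in [16, 17]. Refutation is turned into prediction in [20]. Unpredictability is converted into apparent randomness in [14, 21], and our squared error potential is that of [19]. The new step is to turn mere worst-case hardness of learning into a completely listed solution set that cannot be compressed efficiently.

## 2 Preliminaries

Let $\Sigma$ be a finite ranked alphabet containing constants $0,1$ and a binary symbol $cons$. It is fixed except in Corollary 13. A *tree pattern* is a first order term over $\Sigma$, and a *tree* is a pattern without variables. A pattern is *regular* if no variable is repeated. The language $L(p)$ consists of the trees that are instances of $p$. A *hypothesis* is a finite set $H$ of patterns, and $L(H)=\bigcup_{p\in H}L(p)$.

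A *sample* is a pair $\langle T,F\rangle$ of disjoint nonempty finite sets of trees. We write $m=|T|+|F|$. A set is *consistent* with the sample if it includes $T$ and is disjoint from $F$.

The least generalization $lg(t,t')$ of two trees keeps their common upper part. It replaces each outermost pair of subtrees with different roots by a variable, using the same variable exactly for equal pairs. If $t,t'\in L(p)$, then $L(lg(t,t'))\subseteq L(p)$ [18].

The *list* $[t_1,\ldots,t_\ell]$ is $cons(t_1,\ldots cons(t_\ell,0)\ldots)$. We identify a string in $\{0,1\}^\ell$ with the list of its bits. The *width* of a DNF is the largest number of literals in a term.

**Proposition 1.** *If $F\subseteq\{0,1\}^\ell$ is the set of zeros of a $k$-term DNF, then the set of all trees outside $F$ is the language of at most $k+(2\ell+1)|\Sigma|$ regular patterns.*

*Proof.* Represent each satisfiable term by a list of constants and distinct variables. A tree outside $\{0,1\}^\ell$ either has a first wrong symbol at one of the $\ell+1$ positions on the spine of the list, or is a list with an entry whose root is neither $0$ nor $1$. One regular pattern for each position and wrong symbol covers exactly these trees. □

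An *oracle* answers queries about a target language, possibly at random. It is *tractable* if, whenever the complement of the target is a nonempty set $F\subseteq\{0,1\}^\ell$, its answer can be generated in probabilistic polynomial time from the query and the list $F$. Nothing is required for other targets. The list may be far longer than a hypothesis for the target.

Membership and subset queries [2], with or without counterexamples, are tractable. So are queries that count or sample the non-members matching a pattern, or ask for a non-member nearest to a given string. More generally, an oracle is tractable if its answers depend only on the language and can be computed in polynomial time from any hypothesis for it. Indeed, the minimal strings that are not prefixes of members of $F$ give a DNF with at most $\ell|F|$ terms, to which Proposition 1 applies.

Following [15], a subset oracle is *minimally consistent* with a sample if it tells whether $L(p)\subseteq L(H)$, where $H$ is a fixed consistent hypothesis with the least possible number of patterns.

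The output of an algorithm may be any *description* of a set of trees, that is, a binary string interpreted by a fixed polynomial time membership test. Let $K(N)\ge N$ be nondecreasing. A *fitting algorithm of cost $K$* receives a sample, a number $N$, and an oracle for $L(H)$. Here $H$ is a consistent hypothesis of at most $N$ patterns, and every pattern and example has at most $N$ symbols. The algorithm runs in time polynomial in $K(N)m$. With probability at least $2/3$, it outputs a consistent description of length at most $K(N)m^{1-\alpha}$, for a constant $0<\alpha\le1$. For polynomial $K$, this is an Occam algorithm with queries.

The next proposition is a standard consequence of boosting [12], which produces a consistent majority vote of $O(\log m)$ hypotheses.

**Proposition 2.** *Suppose that a PAC learner with an oracle achieves error $1/4$ with probability $3/4$ under every distribution, in time $K(N)$. Then there is a fitting algorithm of cost $K^{O(1)}$ with the same oracle.*

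We say that a class $\mathcal C$ of Boolean functions on $\{0,1\}^n$ is *$\varepsilon$-learnable with time and advice $B$* if the following holds. A probabilistic algorithm receives at most $B$ bits of advice, depending only on $\mathcal C$ and $\varepsilon$, and uniformly random labelled examples of any $f\in\mathcal C$. In time $B$ it outputs a circuit which, with probability at least $1-\varepsilon$, differs from $f$ on at most an $\varepsilon$ fraction of the inputs. We assume $0<\varepsilon<1/2$.

Our reduction handles more than decision trees. Let $\Gamma$ be a circuit of fan-in at most two with $G$ gates, including its $n$ inputs. For $s,d\ge1$, the class $\mathcal C(\Gamma,s,d)$ consists of the functions $f$ such that both $f$ and $1-f$ are DNFs in the gate values of $\Gamma$, with at most $s$ terms and width at most $d$. It has at most $4^{Gs}$ members. If $\Gamma$ consists of its inputs only, the class contains all decision trees with at most $s$ leaves and depth at most $d$.

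## 3 Consistency problem for complete samples

A sample $\langle T,F\rangle$ of strings of length $\ell\le N$ is *$(N,w)$-complete* if $F$ is exactly the set of zeros of a DNF with at most $N$ terms and width at most $w$. We consider a weak decision version of the consistency problem, in which complete samples have to be distinguished from samples with no short consistent description.

Fix constants $0<\alpha\le1$ and $b\ge1$, and let $K\ge N$ be a number. An *$(N,w,K)$-refuter* provides, for each $\ell\le N$ and $m$, a probabilistic circuit of size at most $(Km)^b$ and a family $\mathcal H_{\ell,m}$ of at most $2^{Km^{1-\alpha}}$ subsets of $\{0,1\}^\ell$. On a sample of $m$ strings of length $\ell$, the circuit accepts

1. with probability at least $2/3$ if the sample is $(N,w)$-complete, and
2. with probability at most $1/3$ if no member of $\mathcal H_{\ell,m}$ is consistent with it.

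An $(N,N,K)$-refuter is an $(N,w,K)$-refuter for every $w$.

**Lemma 3.** *A fitting algorithm of cost $K$ that works with some tractable oracle gives an $(N,N,2K(O(N)))$-refuter for every $N$.*

**Lemma 4.** *A fitting algorithm of cost $K$ that works with every minimally consistent subset oracle gives an $(N,N,O(N^4)K(O(N^2)))$-refuter for every $N$.*

In both lemmas, $\alpha$ and $b$ do not depend on $N$. The next lemma is the main step and is proved in Section 4.

**Lemma 5.** *For all $\Gamma,s,d,\varepsilon$, there is $N=(Gs/\varepsilon)^{O(1)}$ with the following property. If an $(N,d+2,K)$-refuter exists, then $\mathcal C(\Gamma,s,d)$ is $\varepsilon$-learnable with time and advice $K^{O(1)}$. The exponent of $K$ depends only on $\alpha$ and $b$.*

**Theorem 6.** *Suppose that unions of tree patterns over $\Sigma$ have a fitting algorithm of cost $K$ that works either with some tractable oracle or with every minimally consistent subset oracle. Then every class $\mathcal C(\Gamma,s,d)$ is $\varepsilon$-learnable with time and advice*
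$$K\bigl((Gs/\varepsilon)^{O(1)}\bigr)^{O(1)}.$$
*In particular, if $K$ is a polynomial, then decision trees with $s$ leaves over $n$ variables are $\varepsilon$-learnable from uniform examples with time and advice $(ns/\varepsilon)^{O(1)}$.*

*Proof.* Take $N$ from Lemma 5 and a refuter from Lemma 3 or Lemma 4. The factor $O(N^4)$ is absorbed because $K(N)\ge N$. □

*Proof of Lemma 3.* Given $\langle T,F\rangle$, run the fitting algorithm with the bound $N'=O(N)$ supplied by Proposition 1. Answer its queries for the target whose complement is $F$, and stop it if it exceeds its time bound. Accept if it outputs a consistent description of length at most $K(N')m^{1-\alpha}$.

For a complete sample, this is a legitimate run by Proposition 1. For the second condition, let $\mathcal H_{\ell,m}$ consist of the restrictions to $\{0,1\}^\ell$ of all sets having descriptions within the length bound. □

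*Proof of Lemma 4.* We pad the sample so that a particular hypothesis becomes smallest. Put $k=N+\ell$. We use lists with three parts $(u,v,z)$ of lengths $r$, $k$ and $2\ell$, where $r=O(N^2)$ is the number of the following conditions:

1. $v_i=0$ and $z_j=0$, for each $i\le k$ and $j\le2\ell$;
2. $z_j=0$ and $z_{\ell+j}=0$, for each $j\le\ell$;
3. a specified entry of $v$ or $z$ has root $\varphi$, for each entry and each $\varphi\in\Sigma-\{0,1\}$.

Let $P_j$ be the regular pattern expressing $u_j=0$ together with the $j$-th condition. It does not contain the symbol $1$. Encode $y\in\{0,1\}^\ell$ as $e(y)=(0^r,1^k,y\bar y)$, where $\bar y$ is the bitwise complement, and put
$$Z=e(F)\cup\{(0^r,0^k,1^{2\ell})\}.$$

Suppose that the sample is complete. By repeating terms, we may assume that its DNF has exactly $N$ terms. Replace each positive literal $y_j$ by $z_j$ and each negative literal by $z_{\ell+j}$, and add the $\ell$ terms $z_jz_{\ell+j}$. This gives monotone terms $C_1,\ldots,C_k$. Let $Q_i$ be the regular pattern requiring $u=0^r$, $v_i=1$, and $z_j=1$ for all $z_j$ in $C_i$. Put $H=\{P_1,\ldots,P_r,Q_1,\ldots,Q_k\}$.

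Among the lists with $u=0^r$, those outside $L(H)$ are exactly the members of $Z$. Indeed, a list avoiding the conditions of the first and third kinds is Boolean and has $v=1^k$ or $z=1^{2\ell}$. If $z=1^{2\ell}$, it avoids the remaining patterns exactly when $v=0^k$. If $v=1^k$, it avoids them exactly when $z=y\bar y$ with $y\in F$. Any other tree belongs to $L(H)$ exactly when it matches some $P_j$. Thus membership in $L(H)$ can be decided from $F$, without knowing the DNF.

For a pattern $q$, let $q^\circ$ be the tree obtained by substituting $1$ for every variable. We claim that
$$L(q)\subseteq L(H)\iff q^\circ\in L(H)\ \text{ and }\ L(q)\cap Z=\emptyset. \tag{1}$$
Only the direction from right to left needs proof. If $q^\circ$ matches $P_j$, then $q$ is an instance of $P_j$, because $P_j$ is regular and contains no $1$. If $q^\circ$ matches $Q_i$, then $q$ is itself a list of the right length with $u=0^r$, so its instances outside $L(H)$ lie in $Z$. This proves (1). Hence subset queries can be answered from $F$ in polynomial time.

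To force minimality, take the $r+k$ positive examples $a_j=P_j^\circ$ and $b_i=(0^r,0^{i-1}10^{k-i},1^{2\ell})\in L(Q_i)$. The least generalization of any two of them has an explicit instance outside $L(H)$.

- For $b_i,b_{i'}$, take $(0^r,0^k,1^{2\ell})$.
- For $a_j,a_{j'}$, take $lg(a_j,a_{j'})^\circ$, which has $u=1^r$.
- For $a_j,b_i$, take $lg(a_j,b_i)^\circ$. Only the $j$-th entry of its first part is $0$, so only $P_j$ could match it. But $P_j$ requires a $0$ in $z$ or a non-Boolean entry, and this tree has $1$ at that position.

Add these instances as negative examples. No consistent pattern covers two of the $r+k$ positive examples. Hence $H$ is a smallest hypothesis consistent with $\langle e(T),e(F)\rangle$ and the $O(N^4)$ added examples. The added examples do not depend on the DNF.

On an arbitrary sample, the refuter builds this padded sample and runs the fitting algorithm with a bound $N'=O(N^2)$, within its time limit. It answers queries by (1) and the membership rule above. It accepts if the output meets the length bound and is consistent with $\langle e(T),e(F)\rangle$. The preimages under $e$ of the sets with such short descriptions form $\mathcal H_{\ell,m}$. □

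## 4 A learning algorithm without queries

In this section we prove Lemma 5 and derive its consequences. The learner maintains a *predictor* $\pi:\{0,1\}^n\to[0,1]$, which guesses the label of $x$ to be $1$ with probability $\pi(x)$. If its guesses are confident but often wrong, it improves by making them less confident. If its guesses contain much randomness, the refuter can tell them from true labels, and this gives another direction of improvement.

Write $\mathcal C=\mathcal C(\Gamma,s,d)$ and put
$$\nu=\varepsilon/32,\qquad t=\lceil\nu^{-1}\ln(n2^{n+2}/\nu^2)\rceil,\qquad N=24\,s\,t^2G^2.$$
Assume that an $(N,d+2,K)$-refuter exists. By majority voting, reduce both of its error probabilities to $\nu/8$. Let $c$ be the least integer such that $D=2^c$ satisfies $D^\alpha\ge6K/\nu$. If $c>n$, then $2^n=K^{O(1)}$, and we can learn by collecting the whole truth table. So assume $c\le n$. Put
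$$M=2ct^2n+1,\qquad \gamma=\frac{\nu}{2MD},\qquad \lambda=\left\lceil\frac{\ln(4^{Gs}/\varepsilon)}{4\nu}\right\rceil,$$
and let $\eta$ be the largest power of $1/2$ not exceeding $\gamma/(10\lambda)$. The numbers $D,M,\lambda,1/\gamma,1/\eta$ are all $K^{O(1)}$. All values of predictors will be multiples of $\eta$.

### 4.1 Traces

We attach a *state* $x(u)=(x_1(u),\ldots,x_t(u))$ to each node $u\in\{0,1\}^{\le c}$ of the complete binary tree of depth $c$. A state consists of $t$ *blocks* of $n$ bits. The state of the root is uniformly random.

A *site of level $j$*, for $0\le j<c$, is a tuple $(j,a,h,i)$ with $a\in\{0,1\}$, $1\le h\le tn$ and $1\le i\le t$. It *reads* block $i$. There is also one site $\sigma^*$ of level $c$, which reads block $1$. In all, there are $M$ sites.

Suppose that a predictor $\pi_\sigma$ is placed at every site $\sigma$. We generate the levels in order. For each node $u$ of depth $j$ and each site $\sigma$ of level $j$ reading block $i$, draw an independent bit $y(u,\sigma)$ with mean $\pi_\sigma(x_i(u))$. We call it a *label*. For $j<c$, bit $h$ of the state of the child $ua$ is
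$$\bigoplus_{i=1}^t y(u,(j,a,h,i)).$$
These $t$ labels form a *group*.

The *trace* of a leaf $a_1\cdots a_c$ records the computation along its path. It begins with the values of all gates of $\Gamma$, in topological order, on each block of the root state. Then, for $j=0,\ldots,c-1$, it lists

1. the branch bit $a_{j+1}$;
2. the $tn$ groups determining the next state on the path, each followed by its $t$ partial sums modulo $2$;
3. the values of all gates of $\Gamma$ on each block of that state.

It ends with the label of the leaf at $\sigma^*$. Its length is
$$\ell=tG+c(1+2t^2n+tG)+1\le6t^2G^2.$$
The *trace sample* has the $D$ traces as its negative examples. Its positive examples are the traces with the last bit flipped. These $2D$ strings are distinct because traces contain their branch bits.

**Lemma 7.** *If every site holds a function in $\mathcal C$, then the trace sample is $(N,d+2)$-complete, whatever the root state is.*

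*Proof.* For each position other than a branch bit, we give terms saying that its value is wrong, provided that the earlier positions are right.

A bit of the root state needs one literal. Any other gate value or partial sum is a function of at most two earlier positions, and needs at most four terms of width at most three. Consider a label position with indices $j,h,i$. For each $a,v\in\{0,1\}$, take the DNF saying that the function at $(j,a,h,i)$ has value $v$. For each of its terms $C$, read on the recorded gate values of block $i$ at depth $j$, include
$$(a_{j+1}=a)\wedge C\wedge(\text{label}=1-v).$$
Treat the last label in the same way, without the branch literal. There are at most $4s\ell\le N$ terms, of width at most $d+2$.

No trace satisfies any of them. Given any other string, compare it with the trace having the same branch bits. One of the terms for the first differing position is satisfied. □

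### 4.2 Separating true labels from guessed labels

The *variance* of a predictor is $V(\pi)=\mathbb E_x[\pi(x)(1-\pi(x))]\le1/4$. Here and below, $x$ is uniform in $\{0,1\}^n$.

A *test* is a Boolean function $A$ of $D$ labelled strings $(z_1,y_1),\ldots,(z_D,y_D)$. It is specified by at most $M$ predictors, called its *helpers*, and a circuit. The circuit receives the labelled strings and the values of the helpers at $z_1,\ldots,z_D$. The *size* of the test is the size of this circuit. It does not include the cost of computing the helpers.

**Lemma 8.** *There is $S=K^{O(1)}$ such that the following holds. Let $\mu$ be any distribution on pairs $(f,\pi)$ with $f\in\mathcal C$ and $\mathbb E_\mu V(\pi)\ge\nu$. Then there is a test $A$ of size at most $S$, whose helpers occur in the support of $\mu$, such that*
$$\Pr[A=1\text{ on true labels}]-\Pr[A=1\text{ on guessed labels}]\ge\frac{\nu}{2M}.$$
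*Here $(f,\pi)$ is drawn from $\mu$ and the $z_i$ are independent and uniform. True labels are $f(z_i)$, and guessed labels are independent bits with means $\pi(z_i)$.*

*Proof.* Draw a pair $(f_\sigma,\pi_\sigma)$ from $\mu$ independently for every site.

We introduce a second way to generate a level $j<c$, called *planting*. For each group, prepare two label vectors, one of each parity. Each is drawn from the distribution given by the predictors $\pi_\sigma$, conditioned on its parity. If a parity has probability zero, use a fixed vector of that parity. Then choose all bits of the states at depth $j+1$ independently and uniformly, and use the matching label vectors.

Suppose that the labels of a group have means $p_1,\ldots,p_t$. The total variation distance between its ordinary and planted distributions equals the distance of its parity from a fair bit, which is
$$\frac12\prod_{i=1}^t|1-2p_i|. \tag{2}$$

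Order the sites by level, and arbitrarily within a level. For a site $\sigma$ of level $j$, define experiments $E^f_\sigma$ and $E^\pi_\sigma$ as follows. Levels before $j$ are planted, and the other levels are generated in the ordinary way. Each site $\tau$ before $\sigma$ uses $\pi_\tau$, and each site $\tau$ after $\sigma$ uses $f_\tau$. The site $\sigma$ uses $f_\sigma$ in $E_\sigma^f$ and $\pi_\sigma$ in $E_\sigma^\pi$. Finally, the refuter is run on the trace sample. In both experiments, the states of depth $j$ are uniform, mutually independent, and independent of all the pairs.

For the first site, $E^f_\sigma$ accepts with probability at least $1-\nu/8$ by Lemma 7.

Consider the last experiment $E^\pi_{\sigma^*}$, and write $\pi^*=\pi_{\sigma^*}$. Since $V\le1/4$ and its mean is at least $\nu$, we have $V(\pi^*)\ge\nu/2$ with probability at least $2\nu$. Fix such a $\pi^*$ and a member of $\mathcal H_{\ell,2D}$. Given everything except the last labels, consistency with this member permits at most one value for each last label. Its probability is therefore at most
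$$\prod_{u\in\{0,1\}^c}\max\{\pi^*(x_1(u)),\,1-\pi^*(x_1(u))\}.$$
As $\max\{p,1-p\}\le1-p(1-p)$, the mean of this product is at most $e^{-\nu D/2}$. Our choice of $D$ gives
$$K(2D)^{1-\alpha}+1\le3KD^{1-\alpha}\le\nu D/2.$$
By the union bound, some member of $\mathcal H_{\ell,2D}$ is consistent with probability at most $1/2$. Overall, no member is consistent with probability at least $\nu$. So the last experiment accepts with probability at most $1-\nu+\nu/8$.

Next, let $\tau$ immediately follow $\sigma$. If they have the same level, then $E^\pi_\sigma$ and $E^f_\tau$ coincide. Otherwise they differ only in whether the level $j$ of $\sigma$ is planted. The $t$ factors in (2) involve independent pairs and independent uniform blocks. Since $|1-2p|\le1-2p(1-p)$, the mean of (2) is at most $\frac12(1-2\nu)^t$. Level $j$ has $2^{j+1}tn$ groups. Thus the sum of the distances over all changes of level is at most
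$$2^c\,tn\,e^{-2\nu t}\le n2^n\,\nu^{-1}e^{-\nu t}\le\nu/4,$$
where we used $te^{-\nu t}\le1/\nu$. Telescoping gives
$$\sum_\sigma\bigl(\Pr[E^f_\sigma\text{ accepts}]-\Pr[E^\pi_\sigma\text{ accepts}]\bigr)\ge\nu/2.$$

Choose a site $\sigma$ whose summand is at least $\nu/(2M)$. Let it have level $j$ and read block $i$, and put $z_u=x_i(u)$ for the nodes $u$ of depth $j$. Generate the labels at the other sites of level $j$ by comparing their means with independent uniform thresholds. Let $\omega$ consist of

- the pairs at all sites other than $\sigma$;
- the states of depth less than $j$, and both prepared vectors for every group of a level before $j$;
- the blocks of depth $j$ other than the $z_u$;
- the thresholds and the coins of the refuter.

The prepared vectors depend only on earlier pairs and on states of depth less than $j$. Hence $\omega$ is independent of the pair at $\sigma$, the strings $z_u$, and their labels at $\sigma$. By averaging, fix $\omega$ so that the difference remains at least $\nu/(2M)$.

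The outcome is now a function $A$ of the $2^j\le D$ labelled strings $(z_u,y(u,\sigma))$. To compute it, select the prepared vectors of level $j-1$, if $j>0$, according to the states of depth $j$. Labels of level $j$ that read blocks other than $i$ are constants. The other labels of that level are given as input, or computed by a fixed $f_\tau$, or obtained by comparing $\pi_\tau(z_u)$ with a fixed threshold. We take these $\pi_\tau$ as the helpers. Later levels use only the fixed functions $f_\tau\in\mathcal C$. Building the traces and running the refuter therefore takes a circuit of size $K^{O(1)}$, independently of $\mu$. □

Given a test $A$, an index $r\le D$ and a predictor $\pi$, we form a random function as follows. Draw $D$ fresh examples of $f$. Replace the first $r-1$ labels by guesses from $\pi$. Let $A_r(x,y)$ be the value of the test when its $r$-th labelled string is replaced by $(x,y)$, and put
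$$g(x)=A_r(x,1)-A_r(x,0). \tag{3}$$
We also use the function
$$g(x)=\begin{cases}1,&\text{if }\pi(x)<1/2,\\-1,&\text{otherwise.}\end{cases} \tag{4}$$
An *instruction* says either to use (4), or to use (3) with a specified index and test of size at most $S$. Define the squared error $\Phi(f,\pi)=\mathbb E_x(f(x)-\pi(x))^2$.

**Lemma 9.** *Let $\mu$ be a distribution on pairs $(f,\pi)$ with $f\in\mathcal C$ and $\mathbb E_\mu\Phi\ge4\nu$. Then some instruction, all of whose helpers occur in the support of $\mu$, satisfies*
$$\mathbb E_{\mu,g,x}[(f(x)-\pi(x))g(x)]\ge\gamma.$$

*Proof.* Suppose that $\mathbb E_\mu V\ge\nu$, and take the test of Lemma 8. Change its labels from true to guessed one at a time. At some index $r$, the acceptance probability drops by at least $\nu/(2MD)=\gamma$. This drop is the mean of
$$A_r(x,f(x))-\pi(x)A_r(x,1)-(1-\pi(x))A_r(x,0)=(f(x)-\pi(x))g(x),$$
where $g$ is given by (3).

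Suppose instead that $\mathbb E_\mu V<\nu$, and use (4). At every point,
$$(f-\pi)g\ge(f-\pi)^2-3\pi(1-\pi).$$
To see this, put $p=\min\{\pi,1-\pi\}\le1/2$. If rounding $\pi$ gives $f$, the inequality reads $-p\ge4p^2-3p$, which holds. Otherwise its left side is $1-p$ and its right side is at most $(1-p)^2$. Taking means gives at least $4\nu-3\nu\ge\gamma$. □

### 4.3 The algorithm and its correctness and complexity

The learner is shown in Figure 1. Its advice is a sequence of instructions.

> **Procedure:** LEARN
> **Input:** Uniformly random examples of $f\in\mathcal C$.
> **Given:** Instructions $I_1,\ldots,I_R$, independent of $f$.
> **Output:** A circuit approximating $f$.
> **begin**
> &emsp;$\pi_0:=0$;
> &emsp;**for** $e:=1$ **to** $R$ **do**
> &emsp;&emsp;form $g$ from $\pi_{e-1}$ according to $I_e$;
> &emsp;&emsp;$\pi_e:=\min\{1,\max\{0,\pi_{e-1}+\eta g\}\}$;
> &emsp;return a circuit testing whether $\pi_R(x)\ge1/2$;
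> **end**

**Fig. 1.** Learning from random examples with advice

To obtain one sequence that works for every target, we choose each instruction for a distribution that emphasizes the runs with large error.

**Lemma 10.** *There is a sequence of $R\le1/(\eta\gamma)$ instructions with which LEARN has error at most $\varepsilon$ with probability at least $1-\varepsilon$, for every $f\in\mathcal C$. Each helper of $I_e$ is a possible value of $\pi_{e-1}$ in a run on some member of $\mathcal C$.*

*Proof.* Suppose that $I_1,\ldots,I_e$ have been chosen. Run the first $e$ rounds on a uniformly chosen $f\in\mathcal C$, and put
$$W_e=\mathbb E\exp(\lambda\Phi(f,\pi_e)).$$
Let $\mu_e$ be the distribution of $(f,\pi_e)$ reweighted by $\exp(\lambda\Phi)/W_e$. If $\mathbb E_{\mu_e}\Phi<4\nu$, stop and put $R=e$. Otherwise choose $I_{e+1}$ by applying Lemma 9 to $\mu_e$.

In the latter case, write $\kappa=\mathbb E_x[(f-\pi_e)g]$. Then $|\kappa|\le1$, and its mean over $\mu_e$ and $g$ is at least $\gamma$. Truncation to $[0,1]$ does not increase the distance from $f$, so
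$$\Phi(f,\pi_{e+1})\le\Phi(f,\pi_e)-2\eta\kappa+\eta^2.$$
The number $\xi=\lambda(\eta^2-2\eta\kappa)$ satisfies $|\xi|\le3\lambda\eta\le1$. Using $\exp(\xi)\le1+\xi+\xi^2$ and $\eta\le\gamma/(10\lambda)$, we obtain
$$\frac{W_{e+1}}{W_e}\le1-2\lambda\eta\gamma+10\lambda^2\eta^2\le1-\lambda\eta\gamma.$$
Since $1\le W_e\le\exp(\lambda)$ always holds, the construction stops with $R\le1/(\eta\gamma)$.

At that point, Jensen's inequality gives
$$1/W_R=\mathbb E_{\mu_R}\exp(-\lambda\Phi)\ge\exp(-4\lambda\nu).$$
Thus, for each fixed $f$, Markov's inequality gives
$$\Pr[\Phi(f,\pi_R)\ge8\nu]\le|\mathcal C|\,W_R\exp(-8\lambda\nu)\le4^{Gs}\exp(-4\lambda\nu)\le\varepsilon.$$
The error of the rounded predictor is at most $4\Phi$, and $32\nu=\varepsilon$. □

The helpers are themselves products of the algorithm, so evaluating them by naive recursion could take exponential time. However, all the recursive evaluations take place at the same point and can be shared.

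**Lemma 11.** *With the instructions of Lemma 10, LEARN can be implemented with time and advice $K^{O(1)}$.*

*Proof.* Once a function $g$ of the form (3) has been formed, the other $D-1$ labelled strings and the helper values at them are constants. Thus $g(x)$ is computed by $O(S)$ gates from $x$ and the helper values at that same $x$. Computing (4) and updating a predictor value take $O(\log(1/\eta))$ gates.

Consequently, any possible $\pi_e(x)$ is computed by $O(R(S+\log(1/\eta)))$ gates from $x$ and the values at $x$ of the helpers of $I_1,\ldots,I_e$. By Lemma 10, this applies to every helper of $I_{e+1}$. There are at most $RM$ helpers. Evaluating them in the order of their instructions gives one circuit of size
$$O\bigl(R^2M(S+\log(1/\eta))\bigr)=K^{O(1)}$$
for all of them.

The advice consists of this circuit, the types and indices of the instructions, and the circuits of their tests. In each round, the learner evaluates the helpers and its current predictor on at most $D$ examples, and appends the new gates to its predictor. Guesses can be drawn exactly with $\log_2(1/\eta)$ fair coins. □

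Lemmas 10 and 11 prove Lemma 5, and so complete the proof of Theorem 6.

### 4.4 Consequences

For DNF targets, call an oracle tractable if it answers in probabilistic polynomial time from the query and the list of zeros of the target.

**Corollary 12.** *Suppose that DNFs of width at most $w$, with at most $N$ variables and $N$ terms, are PAC learnable in the sense of Proposition 2 in time $K(N,w)\ge N$ using a tractable oracle. Then decision trees of depth $d\le\log_2n$ are $\varepsilon$-learnable, for every constant $\varepsilon$, with time and advice $K(n^{O(1)},d+2)^{O(1)}$.*

*Proof.* Boosting and the proof of Lemma 3, without the translation into trees, give an $(N,w,K(N,w)^{O(1)})$-refuter. Apply Lemma 5 with $G=n$ and $s=2^d$. □

These trees include all *$d$-juntas*, the functions of at most $d$ variables. Thus time $N^{o(w)}$ with any tractable oracle would give time and advice $n^{o(d)}$ for juntas without queries. Time $N^{O(w)}$ is achievable with no oracle [22].

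The next corollary concerns the compactness condition $k<|\Sigma|$.

**Corollary 13.** *Let $\beta>0$, and let $\Sigma_q$ consist of $cons$ and $q-1$ constants. Suppose that a fitting algorithm as in Theorem 6 receives $q$ as input and has cost polynomial in $N$ and $q$, but works only for targets of at most $q^{1+\beta}$ patterns over $\Sigma_q$. Then decision trees are learnable from uniform examples with polynomial time and advice.*

*Proof.* The hypotheses in Lemmas 3 and 4 have $O(N^2q)$ patterns. This is at most $q^{1+\beta}$ for a suitable $q$ polynomial in $N$. All other parameters remain polynomial in $N$, so Lemma 5 applies. □

Finally, we use the assumption on local pseudorandom generators from [9], taken against circuits. It states that for every $a>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Choose a random seed $\zeta\in\{0,1\}^v$ and $v^a$ independent random $k$-tuples of distinct indices. Given the tuples, polynomial size circuits have advantage at most $1/3$, for all large $v$, in distinguishing the bits $P(\zeta_{i_1},\ldots,\zeta_{i_k})$ from random bits.

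**Corollary 14.** *Under this assumption, unions of tree patterns over $\Sigma$ have no fitting algorithm of polynomial cost with any tractable oracle or with minimally consistent subset oracles. Neither they nor DNF formulas are PAC learnable in polynomial time with any tractable oracle.*

*Proof.* Any such algorithm makes all classes $\mathcal C(\Gamma,s,d)$ $(1/20)$-learnable with time and advice $(Gs)^{a_0}$, for one constant $a_0$. Take $k$ and $P$ for $a=2a_0+1$, and let $v$ be a power of two.

We use an indicator encoding as in [9]. Let $\Gamma$ read a tuple $(i_1,\ldots,i_k)$ in binary and compute all indicators $[i_r=j]$, as well as whether the indices are distinct. Let $f_\zeta$ be $P(\zeta_{i_1},\ldots,\zeta_{i_k})$ on tuples of distinct indices, and $0$ otherwise. The condition $\zeta_{i_r}=y$ is the conjunction of the negated indicators $[i_r=j]$ with $\zeta_j\ne y$. Hence $f_\zeta\in\mathcal C(\Gamma,2^k+1,G)$, where $G=O(v\log v)$.

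For large $v$, the learner uses at most $v^{2a_0}$ examples. To supply one, draw a uniform tuple. If it has a repeated index, label it $0$. Otherwise replace it by the next given tuple and its bit. Test the resulting circuit on an unused tuple. It predicts the given bit with probability at least $9/10-o(1)$ for the generator, and with probability $1/2$ for random bits. This contradicts the assumption. □

## 5 Concluding remarks

We have shown that fitting a union of tree patterns remains as hard as learning decision trees from uniform examples with advice, even when the target language is completely known. If the latter problem is hard, then over a fixed alphabet a useful oracle must either perform a computation that is intractable on some explicitly listed targets, or reveal something about the representation of the target. Compactness has the second effect, since it turns a subset query about a union into a query about its individual patterns. Our result concerns a growing number of patterns and says nothing against algorithms for a fixed number.

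Two questions remain. The first is whether the advice can be removed. It supplies functions on which the current learner performs poorly, and we do not know how to find them efficiently. The second is whether decision trees can be replaced by arbitrary DNF formulas in the conclusion of Theorem 6. Lemma 7 must detect a wrong label of either value, and for this it needs small DNFs for both a function and its complement.

## References

1. H. Aizenstein, T. Hegedűs, L. Hellerstein, and L. Pitt. Complexity theoretic hardness results for query learning. *Computational Complexity*, 7:19–53, 1998.
2. D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.
3. D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS*, 50:336–355, 1995.
4. H. Arimura, H. Ishizaka, and T. Shinohara. Learning unions of tree patterns using queries. *Theoretical Computer Science*, 185:47–62, 1997.
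5. A. Blum, M. Furst, M. Kearns, and R. J. Lipton. Cryptographic primitives based on hard learning problems. In *Proc. CRYPTO*, 1993.
6. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.
7. N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS*, 52:421–433, 1996.
8. A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *Proc. COLT*, 2016.
9. A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proc. COLT*, 2021. arXiv:2101.08303.
10. A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82:231–246, 1989.
11. V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *JCSS*, 75:13–26, 2009.
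12. Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.
13. G. Gramlich and G. Schnitger. Minimizing nfa's and regular expressions. *JCSS*, 73:908–923, 2007.
14. R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proc. FOCS*, 1995.
15. H. Ishizaka, H. Arimura, and T. Shinohara. Finding tree patterns consistent with positive and negative examples using queries. 1994. Journal version in *Annals of Mathematics and Artificial Intelligence*, 23, 1998.
16. U. Maurer and J. Sjödin. A fast and key-efficient reduction of chosen-ciphertext to known-plaintext security. In *Proc. EUROCRYPT*, 2007.
17. M. Naor and O. Reingold. Synthesizers and their application to the parallel construction of pseudo-random functions. *JCSS*, 58:336–375, 1999.
18. G. D. Plotkin. A note on inductive generalization. In *Machine Intelligence 5*, pp. 153–163, 1970.
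19. L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. CCC*, 2009.
20. S. Vadhan. On learning vs. refutation. In *Proc. COLT*, 2017.
21. S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. In *Proc. STOC*, 2012.
22. L. G. Valiant. A theory of the learnable. *Comm. ACM*, 27:1134–1142, 1984.
23. G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
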